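# The Linear Team: The Cost of Allowing Each Member Only k Actions

Claude

*Autonomous unpublished manuscript*

## Introduction

In Radner's linear team [1], each of $n$ members observes an information variable $y_i$ and chooses a real action $\alpha_i(y_i)$. The vector of actions must lie in a convex set $C$ with probability one, and the team maximizes $E\sum_i\gamma_i\alpha_i(y_i)$. Section II of [1] shows that two actions per member are enough when $C$ is fixed and the $y_i$ have independent ranges. We drop the independence and ask how much is lost if each member may use only $k$ actions, which the team is free to select.

Throughout, $C$ is non-random, compact and convex, with non-empty interior, and $\sum_i|\gamma_i|\le1$. Let $L_k(C)$ be the worst loss over all information structures and all such $\gamma$. Rounding to a uniform grid gives $L_k(C)=O(1/k)$. We prove the following.

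1. If $n\ge3$ and $C$ cannot be described by constraints on two members at a time, then $L_k(C)$ is exactly of order $1/k$.
2. If $n=2$, then $L_k(C)=o(1/k)$ for every $C$. No faster rate holds for all $C$, even among rectangles.
3. For a polygon with no side parallel to an axis, the loss decays exponentially if and only if a certain circle map, determined by the polygon, has rational rotation number.
4. For the constraints $|a_1-a_2|\le\theta$, $|a_1+a_2|\le1-\theta$, the loss is governed by the continued fraction of $\theta$. Every exponent of decay between 1 and 2 occurs.

The nearest work on teams known to us is that of Saldi, Yüksel and Linder [2]. They show that uniformly quantized rules are asymptotically optimal in a wide class of teams without joint constraints, but do not determine the best rate. In mechanism design, Blumrosen and Feldman [3] obtain a loss of $O(1/k^2)$ from $k$ actions, with independent one-dimensional types and a multilinear objective. Systems with two variables per inequality have well-known half-integrality properties [4]. The circle map goes back to John [5] and is now called the chess billiard [6]. Hanusa and Mahankali [7] used its orbits to describe the vertices of a polytope arising in chess enumeration. We know of no earlier form of statements 1–4.

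Section I turns the question into one about random rounding. Sections II and III treat larger teams and two-member teams, respectively. Section IV relates the two-member rate to the rotation number.

## I. The Loss as a Problem of Random Rounding

**The Loss:**

A *team* consists of a probability space $X$, information variables $y_1,\dots,y_n$ on $X$, and a random vector $\gamma$ with $\sum_i|\gamma_i|\le1$. A measurable decision function $\alpha$ is *feasible* if $\alpha(y)\in C$ a.e. Its payoff is $U(\alpha)=E\sum_i\gamma_i\alpha_i(y_i)$.

Let $V$ be the supremum of $U$ over feasible $\alpha$. Let $V_k$ be the supremum when, in addition, each $\alpha_i$ takes at most $k$ values. Then

$$L_k=L_k(C)=\sup_{\text{teams}}\,(V-V_k).$$

This number is unchanged by translating $C$, or by permuting or reflecting coordinates.

**Roundings:**

Let $I_i$ be the projection of $C$ on the $i$th axis. A *rounding* is an $n$-tuple $f$ of Borel maps $f_i:I_i\to I_i$, applied coordinate by coordinate. It is *$k$-valued* if each $f_i$ takes at most $k$ values. The *bias* of a random rounding is $\sup_{i,t}|Ef_i(t)-t|$. The next lemma is an instance of the familiar duality between gaps and random roundings (compare [8]).

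**Lemma 1.** *(a) If a random $k$-valued rounding always maps $C$ into $C$, then its bias is at least $L_k$.*

*(b) For every finite $P\subset C$ there is a random $k$-valued $f$, defined on the coordinates of the points of $P$, which always maps $P$ into $C$ and has bias at most $L_k$ on those coordinates.*

**Proof.** (a) If $\alpha$ is feasible, so is each realization of $f\circ\alpha$. The average payoff of these realizations falls short of $U(\alpha)$ by at most the bias.

(b) Regard $f$ as a vector indexed by the pairs $(i,t)$, where $t$ is the $i$th coordinate of a point of $P$. The $k$-valued $f$ with $f(P)\subset C$ form a non-empty compact set $K$. Suppose the identity $\iota$ is at distance greater than $L_k$ from the convex hull of $K$, in the maximum norm. By separation there is a vector $w$ with

$$\|w\|_1<1,\qquad w\cdot\iota-\max_{f\in K}w\cdot f>L_k .$$

Take $X=P$ and $y_i=x_i$. Assign each pair $(i,t)$ to one state $x$ with $x_i=t$. Let $v_i(x)=w(i,x_i)$ if that pair is assigned to $x$, and $v_i(x)=0$ otherwise. Choose probabilities $\pi(x)>\sum_i|v_i(x)|$ and put $\gamma=v/\pi$. This team has $U(\alpha)=w\cdot\alpha$, so $V-V_k>L_k$, a contradiction. Q.E.D.

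Small violations of the constraint can be repaired cheaply.

**Lemma 2.** *There is a constant $K_0$, depending only on $C$, with the following property. Let a random rounding have bias at most $\varepsilon$. Suppose that it always maps $C$ into $C+[-2\varepsilon,2\varepsilon]^n$, and that the range of each $f_i$ can always be covered by $N$ intervals of total length at most $\Lambda$. Then $L_k\le K_0\varepsilon$ for all $k\ge\Lambda/\varepsilon+2N$.*

**Proof.** Translate so that $[-r_0,r_0]^n\subset C\subset[-r_1,r_1]^n$ with $r_0>0$. Replace each value of $f_i$ by a nearest multiple of $\varepsilon$. This leaves at most $\Lambda/\varepsilon+2N$ values, and maps $C$ into

$$C+[-3\varepsilon,3\varepsilon]^n\subset(1+3\varepsilon/r_0)\,C.$$

Now divide by $1+3\varepsilon/r_0$. The resulting rounding maps $C$ into $C$ and has bias at most $(2+3r_1/r_0)\varepsilon$. Apply Lemma 1(a). Q.E.D.

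Taking $f$ to be the identity gives

$$(1)\qquad L_k=O(1/k).$$

**Loops:**

We shall twice use the following observation. Suppose a sequence $u_0,\dots,u_N$ takes at most $m$ values. Read it from left to right, erasing each loop as soon as it closes. What remains has no repeated value. Thus all but at most $m-1$ of the steps $(u_j,u_{j+1})$ are partitioned into closed loops, each of at most $m$ steps.

## II. Three or More Members

In this section we first make the

**Assumption:** *At some boundary point, $C$ has a unique supporting hyperplane, and its normal has at least three non-zero coordinates.*

This holds for a polytope with a facet involving three members, and for every $C$ with differentiable boundary when $n\ge3$. A convex body is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [9, Theorem 18.8]. Hence the Assumption can fail only if $C$ is described by inequalities in at most two variables each.

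**Theorem 1.** *Under the Assumption there are constants $c,c'>0$, depending on $C$, such that $c/k\le L_k\le c'/k$ for all $k\ge1$.*

**Proof.** The upper bound is (1). For the lower bound, scale all outer normals to have $\ell_1$-norm one. We may suppose that the given boundary point is $0$ and that its normal $\nu$ has $\nu_1,\nu_2,\nu_3>0$. Because the normal is unique, $\nu\cdot v<0$ implies that $tv$ is interior to $C$ for small $t>0$.

Choose $B>0$ so that $v=e_1-Be_2$ satisfies $\nu\cdot v<0$. There are $t_0,\kappa>0$ and a neighborhood $W$ of $0$ such that, for every $p\in W\cap\partial C$:

- $p+tv\in C$ for $0\le t\le t_0$;
- the first two coordinates of every outer normal at $p$ are at least $\kappa$.

For small $t>0$, the point $-te_3$ is interior to $C$ and $te_3$ is exterior. So there is $\bar b\in(0,Bt_0]$ such that, for each $b\in[0,\bar b]$, the set $W$ contains a boundary point $(0,-b,g(b),0,\dots,0)$.

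Put $\delta=\bar b/(2kB)$ and $b_j=jB\delta$. Apply Lemma 1(b) to the points

$$p_j=(0,-b_j,g(b_j),0,\dots,0),\qquad p_j'=p_j+\delta v=(\delta,-b_{j+1},g(b_j),0,\dots,0),$$

for $0\le j<2k$. Let $\nu^j$ be an outer normal at $p_j$, and set

$$s_j=\nu^j\cdot(p_j-f(p_j)),\qquad D=f_1(\delta)-f_1(0),\qquad u_j=f_2(-b_j).$$

Then $s_j\ge0$, $Es_j\le L_k$ and $ED\ge\delta-2L_k$. Since $f(p_j')\in C$,

$$\nu_1^jD+\nu_2^j(u_{j+1}-u_j)\le s_j .$$

When $D\ge0$, this gives $\kappa D+u_{j+1}-u_j\le s_j/\kappa$. The $u_j$ take at most $k$ values, so at least $k$ of the $2k$ steps lie in loops. Summing over those steps cancels the increments of $u$ and yields

$$k\kappa^2D\le\sum_js_j .$$

This inequality also holds when $D<0$. Taking expectations gives $L_k\ge\delta/(2+2\kappa^{-2})$. Q.E.D.

In this construction the first member receives only one bit of information. The third member makes it possible to compare the first member's two actions at many different actions of the second.

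If the Assumption fails, the loss may vanish: for a box with sides parallel to the axes, $L_2=0$. It may also remain of order $1/k$. Thus the theorem of the next section does not extend to all sets defined by two-variable constraints.

**Example:** Let $C\subset R^3$ be defined by $|3a_i-2a_{i-1}|\le1$, with indices modulo 3. Then $C\subset[-1,1]^3$. The face $3a_2-2a_1=1$ contains $(-\tfrac12,0,-\tfrac13)$ and $(1,1,1)$. By symmetry, for every $i$ and every $t\in[-1,1]$, some point of $C$ has $a_i=t$ and $|3a_i-2a_{i-1}|=1$.

Starting from an action $t_0$ of member 1, follow such points backwards to obtain actions $t_1,\dots,t_m$ of successive members. Do this for each of the $2k+1$ multiples $t_0$ of $1/k$ in $[-1,1]$, and apply Lemma 1(b) to all the points used.

Let $d_j$ be the rounding error at $t_j$. Feasibility fixes the sign of $3d_j-2d_{j+1}$, so $E|3d_j-2d_{j+1}|\le5L_k$. Therefore

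$$E|d_0|\le5L_k+2(2/3)^m.$$

But at most $k$ starting points have $|d_0|<1/(2k)$. The average of $|d_0|$ over starting points is thus at least $1/(4k)$. Letting $m\to\infty$ gives $L_k\ge1/(20k)$.

## III. Two Members

**Theorem 2.** *For every compact convex $C\subset R^2$ with non-empty interior, $kL_k(C)\to0$.*

### 1. The Graph of Binding Constraints

Let $M$ be the disjoint union of $I_1$ and $I_2$, with Lebesgue measure $|\cdot|$. The set $C$ meets the sides of $I_1\times I_2$ in four faces, each a segment or a point. Let $Z\subset M$ be the finite set of coordinates of their endpoints.

The rest of $\partial C$ consists of at most four open arcs. Each is the graph of a strictly monotone, convex or concave function between open intervals with endpoints in $Z$. Call these functions and their inverses *links*. Join $s,t\in M$ by an edge if a link carries $s$ to $t$. The arcs are disjoint, so that link is unique.

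A line through the interior of $C$ meets the boundary twice. Hence this graph has degree at most two, and its components are finite paths, cycles, rays or two-way infinite paths. Discard the countably many components containing a point of $Z$ or a point where a link is not differentiable. At the remaining points, all links have finite non-zero derivatives.

We shall carry a coarse grid along long paths of this graph and fade the rounding out near their ends. Links do not preserve length, so the grid can be stretched by very large factors. The next lemma chooses the paths, the mesh $H$ and the strength $\beta$ of the rounding so that this does no harm.

### 2. Cutting the Graph Into Blocks

The proof starts with the marker construction used for Rokhlin towers. It uses the fact that a Borel graph of bounded degree has a Borel maximal independent set [10, Section 4]. All choices from finite sets are made by a fixed Borel ordering.

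**Lemma 3.** *For every $\eta>0$, the remaining points of $M$ have a Borel partition into finite paths $(s_0,\dots,s_\ell)$, called blocks, and carry Borel functions $0\le\beta\le1$ and $H>0$, such that:*

*(i) In each block, $H(s_0)$ is an integer power of 2 and $H(s_j)=H(s_0)|\Phi_j'(s_0)|$, where $\Phi_j$ is the composition of the links along the block from $s_0$ to $s_j$.*

*(ii) If $s,t$ are adjacent, then $\min\{H(s),H(t)\}\,|\beta(s)-\beta(t)|\le1$. If they also lie in different blocks, then $\beta(s)=\beta(t)=0$.*

*(iii) $|\{\beta<1\}|\le\eta$ and $\int_M1/H\le\eta$.*

**Proof.** Fix a positive integer $r$, and ignore for now the requirement about powers of 2. Make each finite component one block, with $\beta=1$ and with $H$ scaled to be at least $r$. A cycle is listed as a path, with one closing edge left over.

On an infinite component, define positive weights by $w(\varphi(s))=|\varphi'(s)|\,w(s)$ for each link $\varphi$. They are determined up to a common factor, which will not affect $\beta$ or $H$. Write $w(S)=\sum_{t\in S}w(t)$.

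Put $m=2r(r+1)$. Choose a maximal Borel set of edges of the infinite components such that any two are separated by at least $m$ vertices, and each on a ray is preceded by at least $m$ vertices. These edges divide the components into *segments*. By maximality, each segment has at least $m$ and fewer than $2m\le8r^2$ points.

A segment $S$ contains $r$ disjoint runs of $2r+2$ consecutive points. Choose a run of weight at most $w(S)/r$ and call it the *window* of $S$. The blocks are obtained by cutting the original component at the middle edges of the windows. Each block meets at most two segments.

Put $\beta=1$ outside the windows. List each half-window as $t_0,\dots,t_r$, moving away from the cut, and define

$$\beta(t_0)=0,\qquad \beta(t_j)-\beta(t_{j-1})=\frac{1/w(t_j)}{\sum_{i=1}^r1/w(t_i)} .$$

Thus $\beta(t_r)=1$. By the Cauchy–Schwarz inequality the denominator is at least $r^3/w(S)$, so

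$$w(t_j)\,[\beta(t_j)-\beta(t_{j-1})]\le w(S)/r^3 .$$

On a block meeting the segments $S$ and $S'$, put

$$H(t)=\frac{r^3w(t)}{w(S)+w(S')},$$

omitting $w(S')$ if the block meets only $S$. This gives (ii) and the derivative identity in (i).

Let $S^*$ be the union of $S$ and its neighboring segments. Then

$$\sum_{t\in S,\ \beta(t)<1}w(t)\le\frac{w(S)}r,\qquad \sum_{t\in S}\frac{w(t)}{H(t)}\le\frac{8\,w(S^*)}r .$$

Choose a base point $s$ in each segment, normalize these inequalities by $w(s)=1$, and integrate over the base points. Each $w(t)$ is now the Jacobian of one of countably many compositions of links. By change of variables, the left sides integrate to $|\{\beta<1\}|$ and to the integral of $1/H$ over the infinite components. Each point lies in one segment and in at most three sets $S^*$. So the right sides integrate to at most $|M|/r$ and $24|M|/r$.

The finite components add at most $|M|/r$ to $\int1/H$. Finally, lower $H$ on each block by a factor less than 2 to make $H(s_0)$ a power of 2. This preserves (ii), and (iii) holds once $r\ge50|M|/\eta$. Q.E.D.

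### 3. Proof of Theorem 2

Fix $\eta>0$ and apply Lemma 3. Classify the blocks by their sequence of links, their closing link if they are cycles, the number $H(s_0)$, and the set of indices $j$ with $\beta(s_j)=1$. There are countably many classes.

By inner regularity we can select finitely many classes, and in each a compact set $F$ of initial points $s_0$, so that the sets $F_j=\Phi_j(F)$ together cover all but measure $\eta$ of $M$. These sets are compact, pairwise disjoint, and disjoint from $Z$.

If a convex or concave function is differentiable at $s$, its difference quotients tend to its derivative as both arguments tend to $s$. This property passes to compositions. So $\Phi_j$ has it at every point of $F$, uniformly by compactness, and $\Phi_j'$ is continuous and non-zero on $F$. In particular, $H$ has an upper bound $H^*$ on the sets $F_j$. Fix $\delta\in(0,1)$ with $4\delta H^*\le1$. From now on only $\varepsilon$ varies, and it tends to zero.

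**The Levels:**

For each $F$, divide the line into consecutive closed intervals $Q$ of length $h=\varepsilon H(s_0)$. Call $Q$ *good* if $|F\cap Q|\ge(1-\delta)h$. Since $F$ is compact, the total length of the intervals meeting $F$ tends to $|F|$. Each such interval that is not good has measure at least $\delta h$ outside $F$. Consequently the good intervals cover all but measure $o(1)$ of $F$, and there are at most $(|F|+o(1))/h$ of them.

For a good $Q$, let $J=[u,v]$ be the convex hull of $F\cap Q$. Call the intervals $J_j=\Phi_j(J)$ *levels*, and put $\beta_j=\beta(\Phi_j(u))$. For small $\varepsilon$, the preceding remarks show that:

- all levels avoid $Z$ and have pairwise disjoint interiors;
- $|J_j|\le2\varepsilon H(\Phi_j(u))$;
- for $s\in J$, the ratios $\dfrac{s-u}{v-u}$ and $\dfrac{\Phi_j(s)-\Phi_j(u)}{\Phi_j(v)-\Phi_j(u)}$ differ by at most $\delta$.

For each $J$, draw $\tau$ from normalized Lebesgue measure on $F\cap(u,v)$. Define $R$ on $J$ by $R(s)=u$ for $s<\tau$ and $R(s)=v$ for $s\ge\tau$. Put $R_j=\Phi_jR\,\Phi_j^{-1}$ and

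$$f(t)=(1-\beta_j)\,t+\beta_jR_j(t)\qquad(t\in J_j).$$

Outside the levels put $f(t)=t$. This map fixes $Z$ and the endpoints of all levels. Its restrictions $f_1,f_2$ to $I_1,I_2$ are non-decreasing. We check the hypotheses of Lemma 2.

**The Bias:**

Since $|F\cap J|\ge(1-\delta)|J|$, the probability that $R(s)=v$ is within $\delta$ of $(s-u)/(v-u)$. The bias on $J_j$ is therefore at most $2\delta|J_j|\le4\delta H^*\varepsilon\le\varepsilon$.

**The Constraint:**

Consider a point on one of the open arcs, with coordinates $s$ and $t=\varphi(s)$ in either order. If neither coordinate lies in a level with positive $\beta_j$, the point is fixed. Otherwise suppose $s\in J_j$ and $\beta_j>0$. Since $J_j$ avoids $Z$, the link $\varphi$ is defined on all of $J_j$. By (ii), it carries $\Phi_j(u)$ to a point $\Phi_i(u)$ of the same block. We claim that

$$(2)\qquad \varphi(J_j)=J_i,\qquad \varphi R_j=R_i\varphi .$$

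For an edge along the block this follows from the definitions. For the closing edge of a cycle, the composition of the links around the cycle is strictly monotone and fixes every point of $F$. In particular it fixes $u$, $\tau$ and $v$. It therefore maps $J$ onto itself and commutes with $R$, which gives (2).

By (2), $(R_j(s),R_i(t))\in C$. Hence

$$(1-b)(s,t)+b\,(R_j(s),R_i(t))\in C$$

for both $b=\beta_i$ and $b=\beta_j$. One of these two points is within

$$|\beta_i-\beta_j|\min\{|J_i|,|J_j|\}\le2\varepsilon$$

of $(f(s),f(t))$, the inequality coming from (ii).

Each of the four faces is mapped into itself, because $f$ is monotone and fixes $Z$. Thus $f$ maps $\partial C$ into the convex set $C+[-2\varepsilon,2\varepsilon]^2$. Every other point of $C$ lies on a vertical segment between two boundary points. Since $f_2$ is monotone, its image lies between their images, and so in the same convex set.

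**The Number of Actions:**

By (i), $\int_{F_j}1/H=|F|/H(s_0)$. So (iii) bounds the number of levels by $(\eta+o(1))/\varepsilon\le2\eta/\varepsilon$.

The levels with $\beta_j=1$ cover all but measure $2\eta+o(1)\le3\eta$ of $M$, and $f$ takes no value in their interiors. The range of each $f_i$ is therefore covered by at most $2\eta/\varepsilon+1$ intervals of total length at most $3\eta$.

Lemma 2 now gives $L_k\le K_0\varepsilon$ whenever $\varepsilon$ is small and $k\ge7\eta/\varepsilon+2$. Taking $\varepsilon=8\eta/k$ yields $\limsup kL_k\le8K_0\eta$. Since $\eta$ was arbitrary, the theorem follows. Q.E.D.

## IV. The Role of the Rotation Number

### 1. Introduction

Let $C$ be a polygon with no side parallel to an axis. Let $\sigma_i$ be the involution of $\partial C$ that exchanges points with the same $i$th coordinate. The chess billiard

$$T=\sigma_2\sigma_1$$

is an orientation-preserving, piecewise affine homeomorphism of the circle $\partial C$. Let $\rho$ be its rotation number. We use the following classical facts [11, Chapter 11]. If $\rho$ is rational, $T$ has a periodic point. If $\rho$ is irrational, $T$ is monotonically semi-conjugate to rotation by $\rho$ and has a unique invariant probability measure, which has no atoms.

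We also need a standard threshold rounding of the half-integral kind. Draw $\tau$ uniformly from $(0,1)$. Let $G(x)$ be the nearest even integer if its distance from $x$ is less than $\tau$, and the nearest odd integer otherwise. Then $G$ is non-decreasing, fixes the integers, and satisfies

$$(3)\qquad EG(x)=x,\qquad G(-x)=-G(x),\qquad G(x+2)=G(x)+2 .$$

### 2. When the Loss Decays Exponentially

**Theorem 3.** *For a polygon with no side parallel to an axis, $L_k=O(e^{-ck})$ for some $c>0$ if and only if $\rho$ is rational.*

**Proof.** Suppose first that $\rho$ is rational, so that some $T^q$ has a fixed point. Under iteration of $T^q$ or $T^{-q}$, every non-fixed point converges monotonically to a fixed point. On the side of approach the map is locally affine and is not the identity, so the convergence is geometric.

Let $A$ be the closure of the orbits of the vertices under the group generated by $\sigma_1,\sigma_2$. Each such orbit is a union of at most two $T$-orbits. Thus $A$ consists of finitely many geometrically convergent sequences and their limits. Its projection $A_i$ on $I_i$ can be covered by $O(\log(1/\varepsilon))$ intervals of length $\varepsilon$.

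Define $f_i$ to fix $A_i$. Identify each complementary interval of $A_i$ in $I_i$ affinely with $(0,2)$ and apply $G$ there, using the same $\tau$ everywhere. This rounding is monotone and unbiased.

Since $A$ contains the vertices and is invariant under both involutions, each component of $\partial C\setminus A$ is the graph of an affine bijection between two complementary intervals. By (3), the rounding commutes with that bijection. It therefore maps $\partial C$ into $\partial C$ and, by monotonicity, $C$ into $C$.

The values of $f_i$ are points of $A_i$ and midpoints of complementary intervals. Only $O(\log(1/\varepsilon))$ of these intervals are longer than $\varepsilon$, and the midpoints of the others are within $\varepsilon$ of $A_i$. Lemma 2 gives $L_k\le K_0\varepsilon$ with $k=O(\log(1/\varepsilon))$, as required.

Now suppose that $\rho$ is irrational. Let $d$ be arc-length distance on $\partial C$. Using right derivatives, $\log T'$ is bounded and has finitely many discontinuities. Since the invariant measure is unique and has no atoms, the averages of $\log T'$ along orbits converge uniformly to a constant. That constant is zero, because every $T^j$ maps the circle bijectively onto itself. Hence

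$$(4)\qquad \max_{0\le j\le N}\operatorname{Lip}(T^j)=e^{o(N)} .$$

Let $q_m$ be the denominators of the convergents of $\rho$, and let $\|\cdot\|$ denote distance to the nearest integer. Two standard facts about continued fractions are needed. First, $\|q\rho\|\ge\|q_{m-1}\rho\|$ for $1\le q<q_m$. Second, the points $j\rho$ modulo 1, for $0\le j<q_m$, leave gaps of length at most $\|q_{m-1}\rho\|+\|q_m\rho\|<2\|q_{m-1}\rho\|$.

Let $\Gamma$ be a shortest arc from a point $x$ to $T^qx$, where $1\le q<q_m$. The semi-conjugacy carries $\Gamma\cup T^q\Gamma$ to an arc longer than each of those gaps. So the arcs $T^j\Gamma$, $0\le j<2q_m$, cover $\partial C$. By (4), uniformly in $x$ and $q$,

$$(5)\qquad d(x,T^qx)\ge e^{-o(q_m)}\qquad(1\le q<q_m).$$

Put $k=\lfloor(q_m-1)/2\rfloor$. Let $P$ consist of the points $p_j=T^jp_0$ and $\sigma_1p_j$ for $0\le j\le2k$, with $p_0$ chosen so that $P$ contains no vertex. Apply Lemma 1(b).

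For $p\in P$, distance to the line of the side containing $p$ is a non-negative affine function on $C$ that vanishes at $p$. Its expected value at $f(p)$ is therefore $O(L_k)$. Fix a realization in which all these distances are at most $\zeta=O(kL_k)$. Because $C$ is a polygon, each $f(p)$ is within $O(\zeta)$ of a point $\tilde p$ on the same side as $p$.

The points $f(p_j)$ and $f(\sigma_1p_j)$ have the same first coordinate. Of $p_j$ and $\sigma_1p_j$, one lies on the upper boundary and one on the lower, and both boundaries are Lipschitz graphs over $I_1$. Hence $\widetilde{\sigma_1p_j}$ is within $O(\zeta)$ of $\sigma_1\tilde p_j$. The same argument for $\sigma_2$ then gives

$$d(\tilde p_{j+1},T\tilde p_j)=O(\zeta).$$

Among the $2k+1$ points $p_j$, two lie on the same boundary, upper or lower, and have the same rounded first coordinate. Call them $p_i$ and $p_{i+q}$, where $1\le q\le2k<q_m$. Then $d(\tilde p_i,\tilde p_{i+q})=O(\zeta)$. Propagating the $q$ errors by (4), we get

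$$d(\tilde p_i,T^q\tilde p_i)\le e^{o(k)}L_k .$$

Comparison with (5) gives $L_k\ge e^{-o(k)}$ along this sequence of values of $k$. Q.E.D.

### 3. An Example With Every Exponent Between 1 and 2

Let the sum and the difference of the two actions be bounded:

$$C_\theta=\{(a_1,a_2):\ |a_1-a_2|\le\theta,\ \ |a_1+a_2|\le1-\theta\},\qquad0<\theta<1 .$$

Here $I_1=I_2=[-\tfrac12,\tfrac12]$, and the rotation number is $\theta$ up to orientation. Let $\Delta_N$ be the distance from $\theta$ to the nearest fraction with denominator at most $N$.

**Theorem 4.** *For all $k\ge2$,*

$$\frac{\Delta_{2k}}2\ \le\ L_k(C_\theta)\ \le\ \frac{\Delta_{k-1}}{2\theta(1-\theta)} .$$

**Proof.** For the upper bound, let $\theta'=p/q$ be a nearest fraction with $q\le k-1$. If $\theta'$ is 0 or 1, the claimed bound exceeds $\tfrac12$, and the zero rounding proves it. Otherwise, in the coordinates $\xi_1=q(a_1+\tfrac12)$ and $\xi_2=q(a_2+\tfrac12)+p$, the set $C_{\theta'}$ is given by

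$$0\le\xi_2-\xi_1\le2p,\qquad 2p\le\xi_1+\xi_2\le2q .$$

All four bounds are even. By (3) and monotonicity, applying $G$ to both coordinates preserves them. This is an unbiased rounding of $C_{\theta'}$ with $q+1\le k$ values.

Put

$$\lambda=\min\Big\{\frac{\theta'}\theta,\frac{1-\theta'}{1-\theta}\Big\},\qquad \lambda'=\min\Big\{\frac\theta{\theta'},\frac{1-\theta}{1-\theta'}\Big\}.$$

Then $\lambda C_\theta\subset C_{\theta'}$ and $\lambda'C_{\theta'}\subset C_\theta$. Multiply by $\lambda$, round as above, and multiply by $\lambda'$. The bias is

$$\frac{1-\lambda\lambda'}2=\frac{|\theta-\theta'|}{2\max(\theta,\theta')\,(1-\min(\theta,\theta'))}\le\frac{\Delta_{k-1}}{2\theta(1-\theta)},$$

and Lemma 1(a) applies.

For the lower bound, define $z_j\in[-\tfrac12,\tfrac12)$, $m_j\in\{0,1\}$ and signs $\chi_j$ by

$$z_0=0,\quad z_{j+1}=z_j+\theta-m_j,\qquad \chi_0=1,\quad\chi_{j+1}=(-1)^{m_j}\chi_j .$$

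Regard $t_j=\chi_jz_j$ as an action of member 1 for even $j$, and of member 2 for odd $j$.

- If $m_j=0$, then $|t_j-t_{j+1}|=\theta$ and $|t_j+t_{j+1}|\le1-\theta$.
- If $m_j=1$, then $|t_j+t_{j+1}|=1-\theta$ and $|t_j-t_{j+1}|\le\theta$.

So consecutive actions form points of $C_\theta$. Apply Lemma 1(b) to the first $2N$ of these points. Let $z_j'$ be $\chi_j$ times the rounded value of $t_j$, and put

$$d_j=z'_{j+1}-z'_j-\theta+m_j .$$

Feasibility gives $d_j\le0$ when $m_j=0$ and $d_j\ge0$ when $m_j=1$. Hence $E|d_j|=|Ed_j|\le2L_k$.

The pairs $(\chi_{2j},f_1(t_{2j}))$ take at most $2k$ values. So at least $N-2k$ of the $N$ double steps fall into loops, each of some length $q\le2k$. Around a loop the increments of $z'$ cancel. The sign also returns to its starting value, so the $m_j$ sum to an even number $2p$. The $d_j$ in the loop therefore sum to $2p-2q\theta$, whose absolute value is at least $2q\Delta_{2k}$. Adding over loops and taking expectations gives

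$$2(N-2k)\Delta_{2k}\le4NL_k .$$

Let $N\to\infty$. Q.E.D.

Thus $q+1$ actions lose nothing if $\theta=p/q$, whereas $L_k>0$ for every $k$ if $\theta$ is irrational.

To read off the rates, let $\theta$ be irrational, with convergents $p_m/q_m$. We have $1/(2q_mq_{m+1})<|\theta-p_m/q_m|<1/(q_mq_{m+1})$. Any other fraction with denominator at most $q_{m+1}/2$ is at least $2/(q_mq_{m+1})$ away from $p_m/q_m$. For large $m$, Theorem 4 therefore gives

$$L_k=O\Big(\frac1{q_mq_{m+1}}\Big)\ \ \text{for }q_m<k\le q_{m+1},\qquad L_k\ge\frac1{32\,q_mk}\ \ \text{for }k=\lfloor q_{m+1}/4\rfloor .$$

These bounds, together with Theorem 4, have three consequences.

(a) $L_k(C_\theta)$ is exactly of order $k^{-2}$ if and only if the partial quotients of $\theta$ are bounded.

(b) Put $\omega=\limsup\,(\log q_{m+1})/(\log q_m)$, which can be any number in $[1,\infty]$. Then

$$\sup\{b:\ L_k(C_\theta)=O(k^{-b})\}=1+1/\omega .$$

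(c) Given any positive sequence $\epsilon_k\to0$, there is a $\theta$ with $L_k(C_\theta)\ge\epsilon_k/k$ for infinitely many $k$. Indeed, choose each $q_{m+1}$ so large that $\epsilon_{\lfloor q_{m+1}/4\rfloor}\le1/(32q_m)$. Hence the rate in Theorem 2 cannot be improved.

### 4. Two Remarks

The team that nearly attains $L_k$ may depend on $k$. A single team can come within a logarithmic factor. Let nature choose $m\ge1$ with probability proportional to $m^{-2}$, announce it to all members, and then present a team whose loss at $2^m$ actions is at least $L_{2^m}/2$. The combined loss is at least the weighted sum of the separate losses. Under the Assumption of Section II, this one team loses at least a constant times $1/(k\log^2k)$ for every $k\ge2$.

We have not classified the sets in three or more dimensions that are described by two-variable constraints. The box and the example of Section II show that both zero loss and loss of order $1/k$ occur among them.
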